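# A Short Proof of the Partition Selection Theorem for Stochastic Programming with Recourse, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiller (1985) asked where to cut the range of one random right-hand side when refining the expected value approximation of a two-stage linear program. We work under his assumptions: fixed complete recourse, and independent random components with continuous positive densities on bounded intervals. His main result reduces the choice of a cut to a finite search. We prove a corrected form of it from one identity and one differentiation.

A correction is unavoidable. The original asserts that the selection criterion has at most one critical point, and an example with two recourse constraints refutes both this assertion and the optimality of the algorithm built on it. If the recourse cost has $K\ge1$ breakpoints along the chosen coordinate, then the criterion has at most $K+1$ critical points outside its flat stretches. All are strict local maxima, and every optimal cut is one of them. The bound is attained for each $K\ge2$.

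## Introduction

A stochastic program with continuous data can be approximated by dividing the support into cells and replacing each cell by its conditional mean. Rules for dividing a cell were studied by Birge and Wets [2], Birge and Wallace [1], and Frauendorfer and Kall [3]. Hiller [6] proposed to hold the first-stage decision fixed and to choose the cut $\lambda$ that maximizes the resulting lower bound $\psi(\lambda)$ on expected recourse cost. He called this the partition selection problem.

His main result consists of Theorems 3.3 and 3.4 of [6], supported by the existence statement in his Theorem 3.1. It makes four assertions:

1. The function $\psi$ is continuously differentiable except at finitely many cuts, which correspond to breakpoints of the recourse cost.
2. If the density is differentiable, a critical point is a local maximum.
3. An interior optimal cut exists and can be found by comparing finitely many candidates.
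4. There is at most one critical point. His proof places it at $A_y^rx^*$, the level supplied in row $r$ by the first-stage solution.

As in his proof, points of intervals on which $\psi$ is constant are disregarded in assertions 2 and 4.

We prove assertions 1–3 in full generality, with a corrected list of candidates and without differentiability of the density. **Assertion 4 is false as printed.** We replace it by an exact description of the critical points and a sharp bound on their number. We also recover the printed assertion for simple recourse, the setting of Hiller's numerical example.

The argument in [6] is the only earlier one we know for these assertions. It uses three preliminary lemmas, monotonicity and differentiability of the conditional means, optimal dual vectors on each subinterval, and a second derivative test. Our proof needs none of these. We write the recourse cost as an affine function plus hinges, each opening *away from the mean*. Each hinge then affects only one of the two cells, and its contribution is the positive part of an elementary integral.

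The ingredients have precedents. Decomposition into hinges is classical [5], and van der Vlerk [9] reduces piecewise linear penalties to simple recourse. The closest work is that of Lyu, Suen and Zhang [7] on information design. Following Gentzkow and Kamenica [4], they represent a distribution by its integrated distribution function, and they integrate this against the curvature of the objective. Our Lemma 2.1 is a two-cell, piecewise linear counterpart of that representation. For a smooth, strictly convex objective, their Theorem 1 shows that an optimal cut is a curvature-weighted average over the interval between the adjacent conditional means. Our formula (3.1) is its discrete analogue. Their theorem does not describe corners or count critical points. Nistor and Popescu [8] study the one-cut problem under quadratic loss. We use no result from these papers.

Section 1 states the problem. Section 2 derives the identity, and Section 3 proves the theorem and gives the resulting algorithm. Section 4 contains the counterexample and shows that the bound is sharp.

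## Section 1: The Problem

Consider

$$
\text{(P)}\qquad \min\; c_xx+E[c_yy]\quad\text{s.t.}\quad A_xx=b,\quad A_yx+By=\xi,\quad x\ge0,\ y\ge0,
$$

where $y$ is chosen after $\xi=(\xi^1,\dots,\xi^m)$ is observed. Let (EV) be the problem obtained by replacing $\xi$ with its mean $\xi_0$. The following assumptions are all made in [6].

**Assumption 1:** The components of $\xi$ are independent.

**Assumption 2:** Each component is supported on a bounded interval and has a density that is continuous and positive in the interior of that interval.

**Assumption 3:** The recourse is complete, that is, $By=z$ has a solution $y\ge0$ for every $z$. Problem (EV) has an optimal solution, with first-stage part $x^*$ and optimal multipliers $\gamma^*$ on the recourse constraints.

By linear programming duality, the recourse cost

$$
Q(z)=\min\{c_yy: By=z,\ y\ge0\}=\max\{\gamma z:\gamma B\le c_y\}
$$

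is finite, convex and piecewise linear.

Fix an index $r$. Let $\xi^r$ have support $[\alpha,\beta]$, density $f$, distribution function $F$ and mean $\mu$. With $e_r$ the $r$th unit vector, put

$$
q(t)=Q\big(\xi_0+(t-\mu)e_r-A_yx^*\big)-\gamma^*\xi_0. \tag{1.1}
$$

The constant $\gamma^*\xi_0$ is included only to match [6]. Let $t_1<\dots<t_K$ be the breakpoints of $q$ in $(\alpha,\beta)$, and let $w_k>0$ be the increase in slope at $t_k$.

A cut at $\lambda$ produces the conditional means

$$
u(\lambda)=E[\xi^r\mid \xi^r\le\lambda],\qquad v(\lambda)=E[\xi^r\mid \xi^r>\lambda],
$$

where we set $u(\alpha)=\alpha$ and $v(\beta)=\beta$. By independence, the other components keep their means. The **partition selection problem**, (2.14) in [6], is to maximize

$$
\psi(\lambda)=F(\lambda)\,q(u(\lambda))+(1-F(\lambda))\,q(v(\lambda)),\qquad \alpha\le\lambda\le\beta. \tag{1.2}
$$

We often omit the argument $\lambda$. Directly from the definitions,

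$$
Fu+(1-F)v=\mu,\qquad u\le\mu\le v, \tag{1.3}
$$

and both inequalities are strict when $\alpha<\lambda<\beta$.

## Section 2: Derivation of a Formula for the Criterion

Write $s^+=\max(s,0)$. For each breakpoint define

$$
H_k(\lambda)=
\begin{cases}
\displaystyle\int_\alpha^\lambda (t_k-t)f(t)\,dt=F\cdot(t_k-u) & \text{if } t_k\le\mu,\\[3mm]
\displaystyle\int_\lambda^\beta (t-t_k)f(t)\,dt=(1-F)\cdot(v-t_k) & \text{if } t_k>\mu.
\end{cases} \tag{2.1}
$$

**Lemma 2.1:** Under Assumptions 1–3, for every $\lambda\in[\alpha,\beta]$,

$$
\psi(\lambda)=q(\mu)+\sum_{k=1}^K w_k\,H_k(\lambda)^+. \tag{2.2}
$$

**Proof:** Let $h_k(t)=(t_k-t)^+$ if $t_k\le\mu$, and $h_k(t)=(t-t_k)^+$ otherwise. In both cases $h_k(\mu)=0$ and the slope of $h_k$ increases by one at $t_k$. Hence $q=\ell+\sum_k w_kh_k$ on $[\alpha,\beta]$, where $\ell$ is affine and $\ell(\mu)=q(\mu)$.

Substitute this into (1.2) and use (1.3). The affine part contributes $\ell(\mu)$. If $t_k\le\mu$, then $h_k(v)=0$, so $h_k$ contributes $F\cdot(t_k-u)^+=H_k^+$. If $t_k>\mu$, then $h_k(u)=0$, so $h_k$ contributes $(1-F)\cdot(v-t_k)^+=H_k^+$. ☒

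## Section 3: Analysis and Solution of the Problem

Let $S$ be the set of cuts $\lambda\in(\alpha,\beta)$ at which $u(\lambda)$ or $v(\lambda)$ is a breakpoint of $q$. For a nonempty set $J\subseteq\{1,\dots,K\}$, put

$$
W_J=\sum_{k\in J}w_k,\qquad \lambda_J=\frac1{W_J}\sum_{k\in J}w_kt_k. \tag{3.1}
$$

Call a critical point of $\psi$ **proper** if $\psi>q(\mu)$ there. Part (c) below shows that this excludes exactly the flat stretches.

**Theorem 3.1:** Under Assumptions 1–3, the following hold.

**(a)** The function $\psi$ is continuous on $[\alpha,\beta]$, and $\psi\ge\psi(\alpha)=\psi(\beta)=q(\mu)$.

**(b)** The set $S$ has at most $K$ points, and $\psi$ is continuously differentiable on $(\alpha,\beta)\setminus S$. At each point of $S$, the right derivative of $\psi$ is strictly larger than the left derivative.

**(c)** On each of the at most $K+1$ open intervals $I$ making up $(\alpha,\beta)\setminus S$, the set $J=\{k:u<t_k<v\}$ is constant. If $J$ is empty, then $\psi=q(\mu)$ on $I$. Otherwise $\psi>q(\mu)$ on $I$, and

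$$
\psi'(\lambda)=W_J\,(\lambda_J-\lambda)\,f(\lambda). \tag{3.2}
$$

In that case $I$ contains a critical point exactly when $\lambda_J\in I$. The point is $\lambda_J$, and it is a strict local maximum.

**(d)** If $K=0$, every cut is optimal. If $K\ge1$, an optimal cut exists, and every optimal cut is one of the at most $K+1$ proper critical points.

**Proof:** Each $H_k$ is continuous on $[\alpha,\beta]$, and both lines of (2.1) give

$$
H_k'(\lambda)=(t_k-\lambda)f(\lambda),\qquad \alpha<\lambda<\beta. \tag{3.3}
$$

So $H_k$ increases strictly up to $t_k$ and decreases strictly afterwards. It vanishes at an endpoint. Therefore $H_k(t_k)>0$, and $H_k$ has at most one zero in $(\alpha,\beta)$, at which $H_k'\ne0$. Also, since $u<\mu<v$ on $(\alpha,\beta)$, definition (2.1) shows that on this interval

$$
H_k=0\iff t_k\in\{u,v\},\qquad H_k>0\iff u<t_k<v.
$$

(a) Continuity and the inequality follow from (2.2). The endpoint values follow from (1.2).

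(b) The set $S$ consists of the interior zeros of the $H_k$, so $|S|\le K$. Each $H_k^+$ is continuously differentiable on $(\alpha,\beta)$ except at such a zero, where its derivative jumps up by $|H_k'|>0$. Now sum with the positive weights $w_k$.

(c) No $H_k$ vanishes on $I$, so $J=\{k:H_k>0\}$ is constant there, and $\psi=q(\mu)+\sum_{k\in J}w_kH_k$. For nonempty $J$, summing (3.3) gives (3.2), which is positive to the left of $\lambda_J$ and negative to the right.

(d) If $K=0$, then $\psi$ is constant. If $K\ge1$, then $\psi(t_1)>q(\mu)$. By (a), the maximum is then attained, and only at interior points where $\psi>q(\mu)$. A maximizer cannot lie in $S$, since its left derivative is nonnegative and its right derivative is nonpositive, contrary to (b). It is therefore a proper critical point. ☒

This proves assertions 1–3 of the Introduction. It also shows that the points of $S$, which the algorithm in [6] tests as candidates, are never optimal. The next statement gives cases in which assertion 4 is valid. Here $A_y^r$ is row $r$ of $A_y$.

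**Corollary 3.2:** In addition to Assumptions 1–3, suppose that the recourse is simple (that is, $B$ is an identity matrix followed by its negative) or that $m=1$. Then either $\psi$ is constant, or $A_y^rx^*$ is its only proper critical point and its unique maximizer.

**Proof:** In both cases $Q$ is a sum of functions of single coordinates, each linear on either side of zero. Thus the only possible breakpoint of $q$ is $A_y^rx^*$. Apply (c) and (d) with $K\le1$. ☒

The set $J$ in (c) always consists of consecutive indices. By (d), the following procedure therefore maximizes $\psi$ over all indices and cuts.

**ALGORITHM**

**Step 1:** For each index $r$, find the $t_k$ and $w_k$ by parametric linear programming.

**Step 2:** Take as candidates the points $\lambda_{\{i,\dots,j\}}$ for $1\le i\le j\le K$. If $K=0$, take $\mu$.

**Step 3:** Evaluate (1.2) at each candidate, and return an index and cut of largest value.

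For $K\ge1$ this tests at most $K(K+1)/2$ cuts per index. It does not invert the conditional means, the step that Hiller identified as an obstacle to implementation. If those inverses are available, one can compute $S$ and test at most $K+1$ cuts.

## Section 4: A Numerical Example

Let the first stage consist of one variable constrained by $x=0$. Let the second stage be

$$
\min\; y_3\quad\text{s.t.}\quad y_1-y_2=\xi^1,\quad y_1+y_2-y_3=\xi^2,\quad y\ge0,
$$

with $\xi^1$ and $\xi^2$ independent and uniform on $[-7,7]$ and $[2,4]$, respectively. The recourse is complete and $Q(z)=(|z_1|-z_2)^+$, so all the assumptions hold. Since $Q$ vanishes near $\xi_0=(0,3)$, we have $\gamma^*=0$.

For $r=2$, the function $\psi$ is identically zero. For $r=1$, we have $q(t)=(|t|-3)^+$, with breakpoints $\pm3$ and unit weights. Lemma 2.1 gives

$$
28\,\psi(\lambda)=(7+\lambda)(1-\lambda)^++(7-\lambda)(1+\lambda)^+
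=\begin{cases}14-2\lambda^2, & |\lambda|\le1,\\ 16-(|\lambda|-3)^2, & 1\le|\lambda|\le7.\end{cases}
$$

| Cut | Value of $\psi$ | Type of point | Tested by Algorithm 1 of [6] |
|---|---|---|---|
| $\pm1$ | $3/7$ | corner | yes |
| $0=A_y^1x^*$ | $1/2$ | strict local maximum | yes |
| $\pm3$ | $4/7$ | global maximum | no |

*Table 4.1: Corners and critical points in the example*

There are three proper critical points, which refutes the uniqueness claim in Theorem 3.4 of [6]. Algorithm 1 of that paper returns the cut $0$, which is not optimal.

The error lies in equation (3.1) of [6]. If $\gamma_1$ and $\gamma_2$ are optimal dual vectors for the two cells throughout an interval of cuts, then on that interval

$$
\psi'(\lambda)=f(\lambda)\,(\gamma_1-\gamma_2)\big(\xi_0+(\lambda-\mu)e_r-A_yx^*\big).
$$

The printed equation keeps only the $r$th term of this inner product.

The example extends to any larger number of breakpoints.

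**Proposition 4.1:** For every $K\ge2$, there is an instance satisfying Assumptions 1–3, with $m=2$, in which $q$ has $K$ breakpoints and $\psi$ has $K+1$ proper critical points.

**Proof:** Keep $x=0$, $r=1$, and $\xi^1$ uniform on $[-7,7]$. Every maximum of finitely many affine functions $a_it+d_i$ arises as $q$, up to an additive constant. To see this, give $\xi^2$ mean $1$, and choose $B$ and $c_y$ so that $\{\gamma:\gamma B\le c_y\}$ is the convex hull of the points $(a_i,d_i)$. This set is nonempty and bounded, so the recourse is complete by duality. It therefore suffices to construct $q$.

The example settles $K=2$. Given a function $q$ that works for $K$, choose $\varepsilon>0$ so that $-7+2\varepsilon$ lies to the left of $0$, of all breakpoints, and of all proper critical points. Add the hinge $w\,(-7+\varepsilon-t)^+$ to $q$, with $w>0$. By Lemma 2.1, this adds

$$
\frac{w}{28}\,(\lambda+7)\,(-7+2\varepsilon-\lambda)^+
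$$

to $\psi$, so the existing proper critical points remain. For large $w$, the new $\psi$ is greater at $-7+\varepsilon$ than at $-7$ and $-7+2\varepsilon$. It then has a local maximum between these two points, with value above $q(\mu)$. By Theorem 3.1(b), this is a further proper critical point. There are now $K+1$ breakpoints and at least $K+2$ proper critical points, and Theorem 3.1(c) allows no more. ☒

## Conclusion

Under Hiller's assumptions, the partition selection criterion is a constant plus one single-peaked term for each breakpoint of the recourse cost. Its corners, its critical points and the finite search for an optimal cut can all be read from this representation. The uniqueness claimed in [6] holds for proper critical points under simple recourse. Under general complete recourse with $K\ge2$ breakpoints, the best possible bound on their number is $K+1$.
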